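\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\boldsymbol{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\codim}{codim}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\square$\par\medskip}

\title{Towards Understanding When Complex-Valued Networks\\ Have No Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-valued tanh and sigmoid networks can have spurious local minima at every width. Liu conjectured that complex-valued weights remove such minima, and proved this for shallow networks with quadratic activation. This work shows that the conjecture holds above a width threshold and fails below it. Consider $N$ generic inputs of dimension $d$ and a complex-valued tanh or sigmoid network of width $m$ with fixed nonzero output weights. For one hidden layer, all local minima are global for all labels if and only if $md\geq N$. For any number $L$ of hidden layers and $m\geq d\geq 2$, all local minima are global, for all labels and all convex losses, when $md\geq 14N$, whereas spurious minima occur when $m(d+L-1)<N$. For an arbitrary meromorphic activation and arbitrary inputs, width $2N$ suffices at every depth when all weights are trained. The proofs count the dimension of the set of parameters with the same training outputs.
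\end{abstract}

\section{Introduction}\label{sec:intro}
Whether enough neurons make every local minimum global is an old question about neural networks. Yu and Chen \cite{yu} claimed this for shallow sigmoid networks with as many neurons as samples. Ding, Li and Sun \cite{ding} refuted the claim: for generic inputs with $N>(d^2+3d)/2$, arbitrarily wide real-valued networks of any depth have spurious local minima for some labels, with tanh, sigmoid and most other smooth activations. Positive results over the reals therefore carry side conditions, such as a very wide layer together with full-rank weights \cite{nguyen,nouiehed}, random noise inside the network \cite{soudry}, or a restriction to most activation regions \cite{karhadkar}.

Complex-valued networks appear to behave better. Andoni et al.\ \cite{andoni} showed that complex perturbations escape local minima when a wide network fits a low-degree polynomial. Following Fukumizu and Amari \cite{fukumizu}, Nitta \cite{nitta} studied the critical points inherited from smaller networks and found that most of them are saddle points. Zhang, Gao and Zhou \cite{zgz} compared real-valued and complex-reaction networks through \emph{equioutput transformations}. Their idea is that a complex change of parameters can preserve the outputs and yet destroy a critical point. These works concern particular targets or particular critical points.

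The closest result on all local minima is due to Liu \cite{liu}. It states that a complex-valued network with one hidden layer, quadratic activation, nonzero output weights and width $m\geq d$ has no spurious local minima for the squared loss, whatever the labels are. Liu conjectured that the conclusion extends to deeper networks and to other analytic activations, naming tanh and sigmoid. The proof in \cite{liu} rewrites the loss as a convex function of a $d\times d$ matrix, which has no analogue for these activations, and to our knowledge the conjecture has remained open.

This work answers the conjecture by developing the equioutput idea of \cite{zgz}, although none of the theorems there is needed. In place of explicit transformations that preserve the network function, we use the whole set of parameters that preserve the $N$ training outputs. Over $\R$ this set may be a single point, but over $\C$ it has codimension at most $N$ everywhere. Our contributions are the following.
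\begin{itemize}
\item For any meromorphic activation, any inputs and any depth, width $2N$ removes all spurious local minima (Theorem~\ref{thm:wide}).
\item For tanh and sigmoid with generic inputs and nonzero output weights, the condition $m\min\{m,d\}\geq14N$ suffices at every depth, where $d\geq2$ (Theorem~\ref{thm:deep}). For one hidden layer, $md\geq N$ suffices (Theorem~\ref{thm:shallow}). No condition is placed on the labels or on the hidden weights.
\item With $L$ hidden layers, spurious local minima exist when $m(d+L-1)<N$ (Theorem~\ref{thm:lower}). Thus the condition $m\geq d$ of the quadratic case is not enough. The threshold is exactly $md=N$ for one hidden layer, and it is $md=\Theta(N)$ in Liu's regime $m\geq d$ for every depth $L=O(d)$.
\end{itemize}
We stress that the positive results hold for \emph{every} label vector. Generic complex targets are known to avoid degeneracies in approximation problems \cite{qi}, but real or binary labels lie in a null subset of $\C^N$. Likewise, full rank of the Jacobian at generic weights \cite{madden} says nothing about the special weights where a spurious minimum could lie.

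Section~\ref{sec:pre} sets up the networks and treats arbitrary activations. Section~\ref{sec:upper} proves the results at width of order $N/d$, Section~\ref{sec:lower} constructs spurious minima, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Complex-Valued Networks}\label{sec:pre}
Let $\sigma$ be a meromorphic function on $\C$, acting entrywise. A network with $L$ hidden layers of widths $m_1,\dots,m_L$ and input dimension $m_0=d$ maps the training inputs $x_1,\dots,x_N\in\C^d$ to
\[
z_n^0=x_n,\qquad z_n^l=\sigma(W^lz_n^{l-1}+b^l)\in\C^{m_l},\qquad F_n=a^\top z_n^L .
\]
Here $^\top$ is the transpose without conjugation. We write $\W=(W^1,\dots,W^L)$, denote the $j$-th row of $W^l$ by $w^l_j$, and put $[N]=\{1,\dots,N\}$. The biases $b^l$ are fixed unless stated otherwise. Parameters are \emph{admissible} if no pre-activation of a training input is a pole of $\sigma$. We only consider admissible parameters. They form an open set, on which $F(\W,a)=(F_1,\dots,F_N)$ is holomorphic.

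The empirical risk is $R=\ell\circ F$ for a convex function $\ell:\C^N\to\R$. Examples are the squared loss $\|F-y\|^2$ and the exponential loss $\sum_n\exp(-y_n\re F_n)$ with $y_n=\pm1$. A local minimum is \emph{spurious} if it is not global.

By the dimension of a set we mean half its Hausdorff dimension, with $\dim\emptyset=-\infty$. For analytic sets this is the usual complex dimension, and holomorphic maps do not increase it. We use four textbook facts \cite{chirka}.
\begin{itemize}
\item[(D1)] The common zero set of $q$ holomorphic functions on an analytic set of pure dimension $p$ has local dimension at least $p-q$ at each of its points.
\item[(D2)] If all fibers of a holomorphic map $A\to A'$ of analytic sets have dimension at most $e$, then $\dim A\leq\dim A'+e$. In particular, let $A\subseteq U\times P$ be analytic, where $P$ is a complex manifold. If every slice $\{u:(u,r)\in A\}$ has codimension at least $q$ in $U$, then the union of the slices has codimension at least $q-\dim P$.
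\item[(D3)] If a point is isolated in its fiber under a holomorphic map between open subsets of $\C^N$, then each of its neighborhoods is mapped onto a neighborhood of its image.
\item[(D4)] If a closed analytic set $Y\subseteq\C^p$ of pure positive dimension meets a closed ball $B$, then it meets $\partial B$, and $\max_{Y\cap B}|\varphi|=\max_{Y\cap\partial B}|\varphi|$ for every entire function $\varphi$.
\end{itemize}

\begin{definition}
Two parameters $\theta$ and $\theta'$ are \textbf{equioutput} if $F(\theta)=F(\theta')$.
\end{definition}

\begin{lemma}\label{lem:move}
Let some of the parameters be free and the others frozen.
\begin{itemize}
\item[i)] If $\theta$ is a local minimum of $R$, so is every equioutput parameter close enough to $\theta$.
\item[ii)] If a set $E$ has codimension greater than $N$ in the space of free parameters, then every neighborhood of every $\theta$ contains a parameter outside $E$ that is equioutput to $\theta$.
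\end{itemize}
\end{lemma}
\begin{pf}
If $\theta$ minimizes $R$ on an open set, so does any equioutput parameter in that set. Part ii) is (D1) applied to the $N$ equations $F(\theta')=F(\theta)$.
\end{pf}
Part ii) has no real counterpart, as the equation $u^2+v^2=0$ shows. It already yields a general result.

\begin{theorem}\label{thm:wide}
Let $\sigma$ and the inputs be arbitrary, and let $m_l\geq2N$ for all $l\in[L]$. Suppose that $\W$ and $a$ are trained, and that the biases are either all zero or all trained. Then every local minimum of $R$ is global.
\end{theorem}
\begin{pf}
Assume first that the biases are zero. Let $Z^l$ be the $N\times m_l$ matrix with rows $z_n^l$. Let $V_0\subseteq\C^N$ be the column space of $Z^0$, and let $V_l$ be the span of the vectors $\sigma(u)$, where $u\in V_{l-1}$ has no entry at a pole. For all parameters the columns of $Z^l$ lie in $V_l$, and hence $F\in V_L$.

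Suppose that at some local minimum the columns of $Z^{l-1}$ span $V_{l-1}$, as they always do for $l=1$. Free only $W^l$. For a nonzero linear functional $r$ on $V_l$, the function $w\mapsto r(\sigma(Z^{l-1}w))$ is not identically zero. Its domain is the complement of a locally finite union of complex hyperplanes and is connected, so its zero set has codimension at least one. The matrices $W^l$ for which $r$ annihilates all columns of $Z^l$ thus have codimension at least $m_l$. Let $r$ range over a projective space of dimension at most $N-1$. By (D2), the columns of $Z^l$ span $V_l$ outside a set of codimension at least $m_l-N+1>N$. Lemma~\ref{lem:move} gives an equioutput local minimum outside this set.

After $L$ such steps, the linear map $a\mapsto Z^La$ is onto $V_L$. The unchanged output is therefore a local minimum of the convex function $\ell$ on $V_L$, and so a global one. For trained biases, treat $b^l$ as a further column of $W^l$ and let $u$ range over $V_{l-1}+\C\one$ in the definition of $V_l$, where $\one$ is the all-ones vector.
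\end{pf}

\section{Absence of Spurious Local Minima}\label{sec:upper}
From now on, $\sigma$ is $\tanh u$ or the sigmoid $(1+e^{-u})^{-1}$. The conditions on the inputs are explicit.

\begin{definition}
A family of vectors in $\C^p$ is \textbf{$K$-independent} if every subfamily with at most $K$ members is linearly independent. It is in \textbf{general position} if it is $p$-independent and any $p+1$ members, multiplied by arbitrary signs, are affinely independent over $\C$.
\end{definition}
Almost all families of real or complex inputs are in general position. Our main results are as follows.

\begin{theorem}\label{thm:deep}
Let the depth and the biases be arbitrary, and let $a$ have nonzero entries. Suppose that, for some integer $k\geq1$, the inputs are $2k$-independent and
\begin{equation}\label{eq:width}
m_l\geq\max\{4k,\;2N/k\}\qquad\text{for all } l\in[L].
\end{equation}
Then $\W\mapsto F(\W,a)$ is an open map to $\C^N$. Hence the output at every local minimum of $R(\cdot,a)$ minimizes $\ell$ over $\C^N$. In particular, this holds if $d\geq2$, the inputs are $d$-independent, and the smallest hidden width $m$ satisfies $m\min\{m,d\}\geq14N$.
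\end{theorem}

\begin{theorem}\label{thm:shallow}
Let $L=1$ and $m_1d\geq N$. Suppose that the inputs are in general position and that $\ell$ is differentiable. Then the output minimizes $\ell$ over $\C^N$
\begin{itemize}
\item[i)] at every local minimum of $R(\cdot,a)$, for any fixed $a$ with nonzero entries;
\item[ii)] at every local minimum of $R$ in $(\W,a)$, with no condition on $a$.
\end{itemize}
\end{theorem}
A local minimum in all parameters is also one in $\W$. So both theorems apply to trained biases, and Theorem~\ref{thm:deep} applies to trained output weights that are nonzero, which is the setting of \cite{liu}.

The idea of the proofs is to confront two dimension bounds. At a spurious local minimum, the gradient $r\neq0$ of $\ell$ is shared by all equioutput parameters. Near the minimum, it confines every last-layer neuron to the critical set of a function of the form
\begin{equation}\label{eq:g}
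g_{r,b}(w)=\sum_{n\in S}r_n\,\sigma(u_n),\qquad u_n=w^\top z_n+b .
\end{equation}
We show that this set has large codimension for \emph{every} $r\neq0$. The neurons together then satisfy more than $N$ conditions, against Lemma~\ref{lem:move}. In a deep network the features $z_n$ depend on the earlier weights and may degenerate. If the last layer can solve all but $c$ of the equioutput equations, the earlier weights obey only $c$ constraints. We show that $c$ constraints spoil fewer than $c$ samples, so that $c$ can be lowered until it is zero.

Bounding the locus of dependent Jacobian rows through the coefficients of a relation is familiar from work on Birch's singular locus \cite{birch}. Glazer and Hendel \cite{glazer} showed that sums of many algebraic maps have well-behaved fibers, and the use of openness to exclude local minima follows \cite{nouiehed}. We begin with two lemmas, which are proved in Appendix~\ref{app:tools}.

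\begin{definition}
A \textbf{$t$-tube} is a set $\{w\in\C^p:\|\re(Aw)\|\leq C\}$, where $A\in\C^{t\times p}$ has rank $t\geq1$.
\end{definition}

\begin{lemma}\label{lem:tube}
Let $Y=\{w\in\C^p:\varphi_1(w)=\dots=\varphi_q(w)=0,\ \psi(w)\neq0\}$ for entire functions $\varphi_i$ and $\psi$. If $Y$ is covered by finitely many $t$-tubes, then $\codim Y\geq t$.
\end{lemma}
After clearing denominators, Lemma~\ref{lem:tube} applies to common zeros of the functions \eqref{eq:g} and of their derivatives. To find the tubes we compare dominant terms, as in the tropical study of polynomials and exponential sums \cite{bergman,ergur}. Put $\tau(u)=\sigma(u)-\sigma(+\infty)$ if $\re u\geq0$, and $\tau(u)=\sigma(u)-\sigma(-\infty)$ otherwise.

\begin{lemma}\label{lem:tail}
Let $\chi$ be $\sigma'$ or $\tau$. Then $\chi$ has no zeros, and for each $\delta>0$ there is $C$ such that, away from the poles,
\[
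|\chi(u)|\geq\delta\ \Rightarrow\ |\re u|\leq C,\qquad\quad |\chi(u)|\geq\delta|\chi(v)|\ \Rightarrow\ |\re u|\leq|\re v|+C .
\]
\end{lemma}

In the next two lemmas, $(z_n)_{n\in S}$ is a finite $K$-independent family in $\C^p$, and $b\in\C$. The word ``bounded'' means bounded independently of $w$.

\begin{lemma}\label{lem:crit}
For every nonzero $r\in\C^S$, the set $\{\nabla g_{r,b}=0\}$ has codimension at least $K-1$. If the family is in general position, then all points of this set are isolated.
\end{lemma}
\begin{pf}
A nonzero relation $\sum_nc_nz_n=0$ has at least $K+1$ nonzero coefficients. The relations with $\|c\|_\infty=1$ form a compact set. Hence there is $\delta>0$ such that every nonzero relation has $K+1$ coefficients of modulus at least $\delta\|c\|_\infty$.

At a critical point $w$, the numbers $c_n=r_n\sigma'(u_n)$ form a relation, which is nonzero by Lemma~\ref{lem:tail}. Let $n_0,\dots,n_K$ be indices as above. They lie in the support of $r$, so the ratios of the numbers $|\sigma'(u_{n_i})|$ are bounded. By Lemma~\ref{lem:tail}, the differences of the numbers $|\re u_{n_i}|$ are bounded. With $\epsilon_i=\pm1$ the sign of $\re u_{n_i}$, it follows that
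\[
\re\big(w^\top(\epsilon_iz_{n_i}-\epsilon_0z_{n_0})\big)\quad\text{is bounded for } i\in[K].
\]
The first $K-1$ of these difference vectors are independent, because $z_{n_0},\dots,z_{n_{K-1}}$ are. In general position we may take $K=p$, and then all $p$ of them are independent. There are finitely many choices of indices and signs, so Lemma~\ref{lem:tube} gives both claims. (The first claim is trivial for $K=1$.)
\end{pf}

\begin{lemma}\label{lem:zeros}
Let $r^1,\dots,r^t\in\C^S$ be nonzero vectors with pairwise disjoint supports, where $2t\leq K$. Then $\{g_{r^1,b}=\dots=g_{r^t,b}=0\}$ has codimension at least $t$.
\end{lemma}
\begin{pf}
For one such vector $r$, the equation $g_{r,b}(w)=0$ reads $\sum_nr_n\tau(u_n)=\kappa$. The number $\kappa$ depends only on the signs of the $\re u_n$, so it takes finitely many values. If $\kappa\neq0$, then $|\tau(u_n)|$ is at least a positive constant for some $n$ in the support of $r$, and $\re u_n$ is bounded by Lemma~\ref{lem:tail}. If $\kappa=0$, then the largest term of the sum is nonzero and at most $|S|$ times the second largest. For their indices $n$ and $n'$, Lemma~\ref{lem:tail} shows that $|\re u_n|-|\re u_{n'}|$ is bounded.

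In both cases $\re(w^\top v)$ is bounded for a vector $v=z_n$ or $v=z_n\pm z_{n'}$, with distinct indices in the support of $r$. The $t$ vectors obtained from $r^1,\dots,r^t$ involve disjoint sets of indices, at most $K$ in total, so they are independent. Thus finitely many $t$-tubes cover the common zeros, and Lemma~\ref{lem:tube} applies.
\end{pf}

Lemma~\ref{lem:crit} is enough for one hidden layer.

\begin{pf}[Proof of Theorem~\ref{thm:shallow}]
Let $F^*$ be the output at a local minimum, and write $\ell(F^*+h)=\ell(F^*)+\re(r^\top h)+o(\|h\|)$. By convexity it suffices to show $r=0$. Suppose $r\neq0$, and form the functions \eqref{eq:g} with $z_n=x_n$. All nearby equioutput parameters are local minima. As $F$ is holomorphic, the derivative of $r^\top F$ in each trained parameter vanishes at all of them.

In case ii), suppose that $a_j=0$. Then moving $w^1_j$ preserves the output, and the derivative in $a_j$ gives $g_{r,b_j^1}=0$ on an open set. This contradicts Lemma~\ref{lem:crit}. So all $a_j$ are nonzero, and it remains to treat case i).

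The derivative in $w^1_j$ gives $\nabla g_{r,b^1_j}(w^1_j)=0$ for all $j$, at all nearby equioutput weights. By Lemma~\ref{lem:crit}, the local minimum is isolated in its fiber. Hence $m_1d\leq N$ by (D1), that is, $m_1d=N$. By (D3), $F^*$ is a local minimum of $\ell$, which contradicts $r\neq0$.
\end{pf}

We turn to deep networks, under the hypotheses of Theorem~\ref{thm:deep}, and put $K=2k$. Let $\eta=(W^1,\dots,W^{L-1})$ range over the open set $H$ on which the first $L-1$ layers are admissible. The following lemma is the key step.

\begin{lemma}\label{lem:features}
For $c\in[N]$, let $B_c$ be the set of $\eta\in H$ for which no subfamily of $(z_n^{L-1})_{n\in[N]}$ with more than $N-c$ members is $K$-independent. Then $\codim B_c>c$.
\end{lemma}
\begin{pf}
For $L=1$ the set is empty. Otherwise take $\eta\in B_c$ and put $S_0=[N]$. For $l=1,\dots,L-1$, choose a maximal collection of pairwise disjoint sets $C_{l,1},\dots,C_{l,t_l}\subseteq S_{l-1}$, each of size at most $K$, such that each family $(z_n^l)_{n\in C_{l,s}}$ is dependent. Remove them from $S_{l-1}$ to obtain $S_l$. By maximality, and by hypothesis for $l=0$,
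\begin{equation}\label{eq:indep}
(z^l_n)_{n\in S_l}\ \text{is $K$-independent for } 0\leq l\leq L-1 .
\end{equation}
Since $\eta\in B_c$, at least $c$ indices have been removed, so $K\sum_lt_l\geq c$. There are finitely many possible collections $(C_{l,s})$. We fix one, and work in the open subset of $H$ defined by \eqref{eq:indep}.

Put $t'_l=\min\{t_l,k\}$. Every $\eta$ with the given collection satisfies
\begin{equation}\label{eq:relations}
\sum_{n}r^{l,s}_nz_n^l=0\qquad(l\in[L-1],\ s\in[t'_l])
\end{equation}
for some nonzero vectors $r^{l,s}$ supported in $C_{l,s}$. First fix these vectors. Given $W^1,\dots,W^{l-1}$, the $j$-th coordinates of the equations of layer $l$ say that $w^l_j$ is a common zero of the $t_l'$ functions $g_{r^{l,s},b^l_j}$ formed from the family $(z^{l-1}_n)_{n\in S_{l-1}}$. By \eqref{eq:indep} and Lemma~\ref{lem:zeros}, each of the $m_l$ rows of $W^l$ lies in a set of codimension at least $t'_l$. Applying (D2) to the maps that forget the last layer, one layer at a time, we see that the solutions of \eqref{eq:relations} have codimension at least $\sum_lm_lt'_l$.

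Now let the $r^{l,s}$ vary. Up to scaling, each lies in a projective space of dimension at most $K-1$. By (D2), the set of $\eta$ with the given collection has codimension at least
\[
\sum_l(m_l-K+1)\,t'_l\;>\;\max\{K,N/k\}\sum_lt'_l .
\]
The inequality holds because $\sum_lt_l'\geq1$ and, by \eqref{eq:width}, $m_l-K+1>m_l/2\geq\max\{K,N/k\}$. If some $t_l\geq k$, the right side is at least $N\geq c$. Otherwise it is at least $K\sum_lt_l\geq c$.
\end{pf}
Each layer pays with its own weights for the samples that it spoils. This is why the depth does not appear in \eqref{eq:width}.

\begin{lemma}\label{lem:last}
Fix $\eta\in H$ and a nonempty set $S\subseteq[N]$ such that $(z_n^{L-1})_{n\in S}$ is $K$-independent. Then the rows of the Jacobian $\partial F/\partial W^L$ indexed by $S$ are independent for all $W^L$ outside a set of codimension greater than $N$.
\end{lemma}
\begin{pf}
A nonzero $r\in\C^S$ is a relation among these rows exactly when $a_j\nabla g_{r,b^L_j}(w^L_j)=0$ for all $j$. For fixed $r$, this condition has codimension at least $m_L(K-1)\geq m_Lk\geq2N$ by Lemma~\ref{lem:crit}. By (D2), the union over all $r$ has codimension at least $2N-(N-1)>N$.
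\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:deep}]
Let $U$ be an open set of admissible weights, let $F^*\in F(U)$, and put $\Phi=\{\W\in U:F(\W,a)=F^*\}$. Let $N-c$ be the largest rank of $\partial F/\partial W^L$ on $\Phi$. We claim that $c=0$.

Suppose $c\geq1$. At a point of $\Phi$ where the rank is $N-c$, choose an invertible minor of that size. By the implicit function theorem, the corresponding $N-c$ equations $F_n=F^*_n$ can be solved for $N-c$ entries of $W^L$. Near this point their solutions form a manifold $M\subseteq U$ with coordinates $(\eta,\omega)\in O\times O'$, where $\omega$ lists the other entries of $W^L$, and $O,O'$ are open. The nonempty set $\Phi\cap M$ is cut out by the remaining $c$ equations, so it has codimension at most $c$ in $M$. By Lemma~\ref{lem:features}, $(B_c\cap O)\times O'$ has codimension greater than $c$. Hence $\Phi$ contains a point with $\eta\notin B_c$.

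At this point $(z_n^{L-1})_{n\in S}$ is $K$-independent for some $S$ with $|S|>N-c$. Freeze $\eta$ and free $W^L$. Lemmas~\ref{lem:move} and~\ref{lem:last} give a point of $\Phi$ at which $\partial F/\partial W^L$ has rank at least $|S|$. This contradicts the choice of $c$.

Thus $F$ is a submersion at some point of $\Phi$, and $F(U)$ contains a neighborhood of $F^*$. This proves openness. The output at a local minimum of $R(\cdot,a)$ is then a local minimum of $\ell$, and a global one by convexity.

For the last assertion, note that $m^2\geq14$ forces $m\geq4$. Take $k=\min\{\lfloor d/2\rfloor,\lfloor m/4\rfloor\}\geq\min\{m,d\}/7$. Then $2k\leq d$, $4k\leq m$ and $mk\geq2N$, as required.
\end{pf}

Openness also gives the existence of minimizers when the biases are zero and $a$ is trained. Choose $a$ with nonzero entries summing to zero, so that $F(0,a)=0$. Under \eqref{eq:width} and with $2k$-independent inputs, the image of $F(\cdot,a)$ contains a neighborhood of $0$. Rescaling $a$ then fits every $y\in\C^N$ exactly.

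\section{Existence of Spurious Local Minima}\label{sec:lower}
This section shows that a width of order $N/d$ is necessary, even for deep networks whose number of parameters is far larger than $N$.

\begin{theorem}\label{thm:lower}
Let all $L$ hidden layers have width $m$, let the biases be zero, and let $a$ have nonzero entries. If $N>m(d+L-1)$, then for almost all inputs $x_1,\dots,x_N\in\R^d$ there is $y\in\C^N$ such that $\|F(\cdot,a)-y\|^2$ has a spurious local minimum $\W_*$. If $N>m(d+L)$, one can arrange that $(\W_*,a)$ is a spurious local minimum in $(\W,a)$ jointly.
\end{theorem}
For $L=1$ and fixed output weights, Theorems~\ref{thm:shallow} and~\ref{thm:lower} match exactly. For almost all real inputs, the squared loss has no spurious local minima for all $y\in\C^N$ if and only if $md\geq N$.

The construction makes the neurons coincide within each hidden layer except the last. Few directions then change the output, and a small residual orthogonal to their effect creates a local minimum. The imaginary period of $\sigma$ supplies distant weights with smaller loss.

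For $s\in\C^m$ with nonzero entries, define $\W_*$ by $W^1=se_1^\top$ if $L=1$, and otherwise by
\[
W^1=\one e_1^\top,\qquad W^2=\dots=W^{L-1}=I,\qquad W^L=\operatorname{diag}(s).
\]
Let $h_0(u)=u$, $h_l=\sigma\circ h_{l-1}$ and $q_l=h_l/h_l'$. For an input $x=(x^{(1)},\dots,x^{(d)})$, write $u=x^{(1)}$ and $v=h_{L-1}(u)$. The last pre-activation at $\W_*$ is then $vs$. Consider the $m(d+L-1)$ functions of $x$
\begin{equation}\label{eq:basis}
\sigma'(s_jv)\,h'_{L-1}(u)\,x^{(i)},\qquad \sigma'(s_jv)\,h'_{L-1}(u)\,q_l(u)\qquad(j\in[m],\ i\in[d],\ l\in[L-1]).
\end{equation}

\begin{lemma}\label{lem:basis}
There is $s$ with nonzero entries such that the following holds for almost all real inputs. The weights $\W_*$ are admissible, and any at most $N$ functions taken from \eqref{eq:basis} and from $\sigma(s_1v),\dots,\sigma(s_mv)$ have linearly independent vectors of values at $x_1,\dots,x_N$.
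\end{lemma}
Lemma~\ref{lem:basis} is proved in Appendix~\ref{app:basis} by separating the poles of the neurons.

\begin{pf}[Proof of Theorem~\ref{thm:lower}]
Take $s$ and the inputs as in Lemma~\ref{lem:basis}. After discarding another null set, we may assume that the inputs satisfy no nontrivial linear relation with integer coefficients.

\emph{A local minimum.} Use the linear coordinates $\xi=(W^1,W^2\one,\dots,W^L\one)$ and $\zeta$, where $\zeta$ lists the last $m-1$ columns of $W^2,\dots,W^L$. Let $(\xi_*,\zeta_*)$ correspond to $\W_*$. At $\xi=\xi_*$ we have $z^l=h_l(u)\one$ for $1\leq l<L$, and the output $F^*$ does not depend on $\zeta$. By the chain rule, a variation of $\xi$ at $(\xi_*,\zeta)$ changes the last pre-activation, to first order, by
\[
h'_{L-1}(u)\Big(Ax+\sum_{l=1}^{L-1}q_l(u)\,\alpha_l\Big),\qquad A=W^L\cdots W^2\,\delta W^1,\quad \alpha_l=W^L\cdots W^{l+2}\,\delta W^{l+1}\one ,
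\]
where empty products are the identity. The output changes by the sum of these coordinates with weights $a_j\sigma'(s_jv)$.

Let $T\subseteq\C^N$ be spanned by the value vectors of \eqref{eq:basis}. It is a proper subspace, and it contains the image of $\partial_\xi F(\xi_*,\zeta)$ for every $\zeta$. At $\zeta_*$ the matrices $W^2,\dots,W^L$ are invertible, so $\delta\xi\mapsto(A,\alpha_1,\dots,\alpha_{L-1})$ is bijective. Hence $\partial_\xi F(\xi_*,\zeta_*)$ is injective by Lemma~\ref{lem:basis}. Taylor's formula in $\xi$ gives constants $C_1,C_2>0$ such that, near $\W_*$,
\[
\|F-F^*\|\geq C_1\|\xi-\xi_*\|\qquad\text{and}\qquad\operatorname{dist}(F-F^*,T)\leq C_2\|\xi-\xi_*\|^2 .
\]
Let $\rho\neq0$ be orthogonal to $T$ for the Hermitian inner product, with $2C_2\|\rho\|\leq C_1^2$, and put $y=F^*-\rho$. Near $\W_*$ we obtain
\[
\|F-y\|^2\geq\|\rho\|^2+\big(C_1^2-2C_2\|\rho\|\big)\|\xi-\xi_*\|^2\geq\|\rho\|^2 .
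\]
So $\W_*$ is a local minimum. If $N>m(d+L)$, append $a$ to $\xi$ and add the value vectors of $\sigma(s_jv)$ to $T$. The same argument then gives a joint local minimum.

\emph{The minimum is not global.} Choose $n$ with $\rho_n\neq0$. For small real $\varepsilon$, let $F^\varepsilon$ be the output obtained from $\W_*$ by adding $\ii\varepsilon$ to the pre-activation of the first neuron of the first layer, on sample $n$ only. Then $F^\varepsilon=F^*+\ii\varepsilon\kappa e_n+O(\varepsilon^2)$. The number $\kappa$ is the value at $x_n$ of $a_1\sigma'(s_1v)h'_{L-1}(u)$, multiplied by $s_1$ if $L\geq2$, so $\kappa\neq0$. We may multiply $\rho$ by a unit complex number so that $\re(\ii\kappa\bar\rho_n)<0$. Then $\|F^\varepsilon-y\|<\|\rho\|$ for small $\varepsilon>0$.

It remains to approximate $F^\varepsilon$ by actual outputs. As the inputs have no integer relation, Kronecker's theorem shows that the vectors $(\omega^\top x_1,\dots,\omega^\top x_N)$ with $\omega\in\R^d$ are dense modulo $2\pi\mathbb{Z}^N$. Choose a sequence of $\omega$ for which they tend to $\varepsilon e_n$, and add $\ii\omega$ to the first row of $W^1$. Since $\sigma$ has period $2\pi\ii$, these weights are eventually admissible and their outputs tend to $F^\varepsilon$. Their loss is eventually smaller than $\|\rho\|^2$.
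\end{pf}

\section{Conclusions}\label{sec:conclusion}
We have answered Liu's conjecture for tanh and sigmoid networks. For generic inputs, fixed nonzero output weights and $m\geq d\geq2$, spurious local minima are absent for all labels when $md\geq14N$ and present for some labels when $m(d+L-1)<N$. For one hidden layer the exact threshold is $md=N$, and for arbitrary meromorphic activations and inputs, width $2N$ is enough when all weights are trained. Real-valued networks have no such threshold \cite{ding}.

For deep networks of width below $2N$, our results leave open the minima with vanishing output weights, the regime $m<\min\{d,\sqrt{14N}\}$, and the dependence on the depth when $L\gg d$. They also concern local minima only. Whether gradient descent avoids degenerate saddle points, poles and escape to infinity at these widths is a question for future work.

\appendix
\section{Complete Proofs for Theorems~\ref{thm:deep} and~\ref{thm:shallow}}\label{app:tools}

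\subsection{Proof of Lemma~\ref{lem:tube}}
Let $Y'$ be an irreducible component of $\{\varphi_1=\dots=\varphi_q=0\}$ on which $\psi$ is not identically zero. Then $Y\cap Y'$ is dense in $Y'$. Tubes are closed, so they also cover $Y'$. It suffices to show $\dim Y'\leq p-t$.

Suppose not. Choose an affine subspace of dimension $t$ through a point of $Y'$, on which the matrix of each tube is injective; a generic direction has this property. By (D1), its intersection with $Y'$ has an irreducible component $X$ of positive dimension. Identifying the subspace with $\C^t$, we obtain a closed analytic set
\[
X\subseteq\bigcup_\alpha\{w\in\C^t:\|\re(A_\alpha w)\|\leq C\},
\]
where the finitely many matrices $A_\alpha$ are invertible. Put $P_\alpha=\{w:\re(A_\alpha w)=0\}$.

Along a sequence $\lambda\to\infty$, the closed sets $X/\lambda$ converge in the sense of Kuratowski to a closed set $X_\infty$. That is, every point of $X_\infty$ is a limit of points of $X/\lambda$, and every cluster point of such points lies in $X_\infty$. Clearly $0\in X_\infty\subseteq\bigcup_\alpha P_\alpha$.

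Choose $w_0\in X_\infty$ lying in as few of the $P_\alpha$ as possible, and a closed ball $B$ centered at $w_0$ that misses every $P_\alpha$ not containing $w_0$. By minimality, each point of $X_\infty\cap B$ lies in all the $P_\alpha$ that contain $w_0$. Fix one such $\alpha$ and put
\[
\varphi(w)=\exp(\zeta^\top\zeta),\qquad\zeta=A_\alpha(w-w_0).
\]
On $X_\infty\cap B$ the vector $\zeta$ is purely imaginary, so $|\varphi|=\exp(-\|\zeta\|^2)$ there. Thus $|\varphi(w_0)|=1$, whereas $|\varphi|<\gamma$ on $X_\infty\cap\partial B$ for some $\gamma<1$. For large $\lambda$ in the sequence, it follows that $|\varphi|<\gamma$ on $(X/\lambda)\cap\partial B$, while $|\varphi|>\gamma$ at some point of $(X/\lambda)\cap B$. This contradicts (D4). \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:tail}}
The sigmoid equals $\frac12+\frac12\tanh(u/2)$, so it is enough to treat $\sigma=\tanh$. For $\re u\geq0$ and $q=e^{-2u}$ we have
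\[
\tau(u)=\frac{-2q}{1+q}\qquad\text{and}\qquad\sigma'(u)=\frac{4q}{(1+q)^2}.
\]
Here $|1+q|\leq2$ always, and $|1+q|\geq1-e^{-2}$ if $\re u\geq1$. Since $\tanh$ is odd, we obtain
\[
|\chi(u)|\geq e^{-2|\re u|}\ \text{ away from the poles},\qquad|\chi(u)|\leq6e^{-2|\re u|}\ \text{ if }|\re u|\geq1 .
\]
Hence $\chi$ has no zeros, and both implications hold with $C=\max\{1,\frac12\log(6/\delta)\}$. \hfill$\square$

\section{Complete Proofs for Theorem~\ref{thm:lower}}\label{app:basis}

\subsection{Proof of Lemma~\ref{lem:basis}}
On $\R$, each $h_l$ is real-analytic with positive derivative. We first show that $q_0,\dots,q_{L-1}$ are linearly independent. Suppose $\sum_{l\geq l_0}c_lq_l=0$ with $c_{l_0}\neq0$. The chain rule gives $q_l=(q_{l-l_0}\circ h_{l_0})/h'_{l_0}$, so
\begin{equation}\label{eq:periodic}
c_{l_0}\,\omega+\sum_{l>l_0}c_l\,q_{l-l_0}(\omega)=0
\end{equation}
for $\omega$ in a real interval. Let $D\subseteq\C$ be the set on which none of $h_0,\dots,h_{L-2}$ takes a value at a pole of $\sigma$. It is open with countable complement, and hence connected. It contains $\R$ and is invariant under translation by $2\pi\ii$. The functions $q_1,\dots,q_{L-1}$ are holomorphic and $2\pi\ii$-periodic on $D$. So \eqref{eq:periodic} holds on $D$, and comparing $\omega$ with $\omega+2\pi\ii$ gives $c_{l_0}=0$, a contradiction.

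There is a number $\nu$ such that every nonzero $Q$ in the span of $q_0,\dots,q_{L-1}$ has at most $\nu$ zeros in $[0,1]$. Otherwise, after normalizing the coefficients, a sequence of such functions with unboundedly many zeros would converge to a nonzero one near $[0,1]$, against Hurwitz's theorem.

The poles of $\sigma$ are simple. They are the odd multiples of $\pi\ii/2$ for tanh, and of $\pi\ii$ for the sigmoid. Take $s_j=\ii\beta_j$, where the $\beta_j>0$ have pairwise irrational ratios. Then the functions $u\mapsto\sigma(s_jh_{L-1}(u))$ have pairwise disjoint sets of real poles. Choose the $\beta_j$ so large that each of these functions has more than $\nu$ poles in $[0,1]$.

Since $q_0(u)=x^{(1)}$, a linear relation among the functions in the lemma has the form
\[
\sum_{j=1}^m\Big[\sigma'(s_jv)\,h'_{L-1}(u)\Big(Q_j(u)+\sum_{i=2}^dc_{ji}\,x^{(i)}\Big)+c_j\,\sigma(s_jv)\Big]=0,
\]
with each $Q_j$ in the span of $q_0,\dots,q_{L-1}$. At a real pole $u$ of $\sigma(s_jv)$, only the factor $\sigma'(s_jv)$ has a double pole. Hence $Q_j(u)+\sum_{i\geq2}c_{ji}x^{(i)}=0$ there, for all $x^{(2)},\dots,x^{(d)}$. Thus $c_{ji}=0$, and $Q_j$ has more than $\nu$ zeros in $[0,1]$, so $Q_j=0$. The remaining simple poles give $c_j=0$. The functions are therefore linearly independent.

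Multiplying them by a common denominator makes them real-analytic on $\R^d$. The denominator vanishes only where $\W_*$ meets a pole, which is a null set. For any $M\leq N$ of the resulting functions, independence implies that the determinant of their values at $x_1,\dots,x_M$ is not identically zero. Being real-analytic, it is nonzero almost everywhere. \hfill$\square$

\end{document}
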